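# Learning Intersections of Halfspaces with Arbitrary Negative Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

No polynomial-time algorithm is known for learning an intersection of two halfspaces under an arbitrary distribution, even with a margin. Existing efficient algorithms assume that the entire data distribution is structured, for instance factorizable or log-concave.

We show that it is enough for the *positive* examples to be structured. For every fixed $k$, we learn intersections of $k$ halfspaces in $\mathbb R^d$ in time $\mathrm{poly}(d,1/\gamma,1/\epsilon)$ when the positive examples are factorizable and the margin is $\gamma$. When the positive examples are log-concave, the time is $\mathrm{poly}(d,1/\epsilon)$ and no margin is needed. In both cases the distribution of the negative examples is arbitrary. Some of them may even lie inside the target, and our false positive rate is then at most $(1+c)\,\mathrm{opt}+\epsilon$ for any fixed $c>0$.

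The first result strictly extends the theorem of Diakonikolas, Ma, Ren and Tzamos, which treats two halfspaces and requires both classes to factorize with the same irrelevant marginal. Our algorithms do not reweight the positive examples by boosting. They use the negative examples to decide where the positive distribution should be examined.

## 1 Introduction

An intersection of $k$ halfspaces labels $x\in\mathbb R^d$ positive if it satisfies $k$ unknown affine inequalities. For $k=1$ this class is learned by linear programming. For $k=2$ its distribution-free complexity is a long-standing open question. The best bounds are $2^{O(\sqrt d)}$ in general [APS26, Lu26], and quasi-polynomial in $1/\gamma$ under a margin $\gamma$ [KS08].

Polynomial time is possible under distributional assumptions. One line of work assumes that the examples are uniform or log-concave [BK97, KLT09, Vem10]. Another assumes that they are *factorizable*, meaning that the relevant and irrelevant coordinates are independent [VX11]. Diakonikolas, Ma, Ren and Tzamos [DMRT25] learn two margin halfspaces in polynomial time under every factorizable distribution. They also prove that correlational statistical queries cannot do so, and suggest that their ideas should extend beyond factorizability.

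We take such a step by removing every distributional assumption from one of the two classes.

**Definition 1.1 (Learning with Arbitrary Negative Examples).** Let $a_i(x)=u_i\cdot x+t_i$, $i\in[k]$, be unknown affine functions with unit normals. Let $K=\{x: a_i(x)\ge0\text{ for all }i\}$, $V=\mathrm{span}(u_1,\dots,u_k)$ and $W=V^\perp$. The learner samples from a distribution $\mu$ of positive examples, with $\mu(K)=1$, and from a distribution $\nu$ of negative examples. We consider two settings.

- **(F)** Both distributions are supported on the unit ball, and the projections $x_V,x_W$ are independent under $\mu$. A margin $\gamma\in(0,1)$ is given. A point *violates* constraint $i$ if $a_i(x)\le-\gamma$.
- **(L)** The distribution $\mu$ is log-concave. A point *violates* constraint $i$ if $a_i(x)<0$.

Let $\mathrm{opt}$ be the $\nu$-probability of violating no constraint. A hypothesis $h$ is *$(c,\epsilon)$-good* if
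$$\mu(h=-1)\le\epsilon\qquad\text{and}\qquad\nu(h=+1)\le(1+c)\,\mathrm{opt}+\epsilon .$$

**Discussion.** The realizable case is $\mathrm{opt}=0$. A good hypothesis then has error at most $\epsilon$ under every mixture of $\mu$ and $\nu$. Separate access to the classes can be simulated in the PAC model by rejection sampling, since a constant hypothesis suffices if one class has probability below $\epsilon$.

Conditioning on $K$ preserves factorizability and log-concavity. Hence (F) contains the problem of [DMRT25], and (L) contains learning under a log-concave marginal with arbitrary thresholds.

Two standard tools fail in our setting. First, one can no longer subtract the moments of the two classes to cancel the irrelevant coordinates, because the negatives may couple $x_V$ and $x_W$ arbitrarily.

Second, boosting destroys the assumption. Take any distribution of positives and round $x_V$ to a net of size $n=O(1/\gamma)^k$. The result is at most $n$ times a factorizable distribution, namely the uniform distribution on the net times the law of $x_W$. So polynomially bounded reweightings of factorizable positives already include the distribution-free problem.

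**Our Contribution and Technical Overview.** We give polynomial-time algorithms in both settings. Below, $C$ denotes a constant depending only on $k$ and $c\in(0,1]$.

**Theorem 1.2 (Main Result: Factorizable Positives).** *In setting (F), there is an algorithm that runs in time $(d/(\gamma\epsilon))^{C}\,\mathrm{polylog}(1/\delta)$ and outputs a $(c,\epsilon)$-good hypothesis with probability at least $1-\delta$.*

**Theorem 1.3 (Main Result: Log-Concave Positives).** *In setting (L), there is an algorithm that runs in time $C\,d^{O(k/c)}\epsilon^{-O(1)}\,\mathrm{polylog}(1/\delta)$ and outputs a $(c,\epsilon)$-good hypothesis with probability at least $1-\delta$. The exponent of $1/\epsilon$ is an absolute constant.*

To our knowledge, neither setting had a polynomial-time algorithm, even for $k=2$ and $\mathrm{opt}=0$. The problem in which both classes are arbitrary remains open.

Both algorithms build decision lists from the following objects. Throughout, $\alpha=c/(2k)$.

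**Definition 1.4 (Rule).** Let $A$ be a finite multiset of negative examples. A *$(p,\theta)$-rule* for $A$ is a region $Q$ containing at least a $p$ fraction of $A$, together with a label. The label may be $-1$ if $\mu(Q)\le\theta$. It may be $+1$ if each constraint is violated by at most an $\alpha$ fraction of $A\cap Q$.

For Theorem 1.2, we first act as if $\mu$ were Gaussian. A spectral procedure on the negatives finds a point $s$ and a sizeable set of negatives. This set either lies far out in the direction of $s$, or has bounded second moments around $s$. For Gaussian $\mu$, either outcome gives a rule.

The main observation is that the validity of this rule depends only on the characteristic function of $\mu$ near the *single line* through $s$. We can therefore test it. A failed test produces a tensor that splits exactly along $V\oplus W$, however the negatives were chosen. If its $V$-part is noticeable, we extract a relevant direction and recurse. Otherwise we discard the directions in which the tensor is large and try again. A determinant argument bounds the number of retries.

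For Theorem 1.3, we cut repeatedly by halfspaces that retain much more of $\nu$ than of $\mu$. Such cuts preserve log-concavity. To find one, we use the moments of $\nu$ to reduce to polylogarithmic dimension. We then list the directions in which $\mu$ has a sharp edge, using only the cumulants of $\mu$.

> **Algorithm 1: LearningIntersections (Sketch)**
> 1. Draw a multiset $A$ of negative examples.
> 2. While more than an $\epsilon$ fraction remains, find a rule for $A$, append it to a decision list, and delete the points it covers.
> 3. In setting (F), also collect candidate relevant directions, and recurse on thin slices along each candidate.
> 4. Return the best hypothesis on fresh samples.

### 1.1 Related Work

**Learning Intersections of Halfspaces.** Efficient algorithms for halfspaces through the mean appear in [Bau90, KLT09, Vem10]. Noise-tolerant learning of multi-index models under a log-concave marginal is studied in [DKM26]. These works, like [DMRT25], constrain both classes. For arbitrary distributions, see the algorithms of [KS08, APS26, PV26, Lu26] and the lower bounds for growing $k$ in [Tie24].

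**One-Sided Error.** Our guarantee is a multiplicative version of reliable learning [KKM12]. Reliable learning, and learning from positive and imperfect unlabeled examples, are studied with a Gaussian reference distribution in [DIKM26]. The dimension dependence obtained there for the latter problem is $d^{\Theta(\log(k/\epsilon))}$.

**Independent Component Analysis and Spectral Methods.** Several of our tools have earlier sources.

- Extracting a relevant direction from a randomly contracted tensor and slicing along it is the strategy of [DMRT25].
- Derivatives of the log-characteristic function are used for ICA in [GVX14].
- Turning a large eigenvalue into a heavy tail is the filtering step of [DKK+16].
- Bounding polynomials through the Poincaré inequality follows [KSt17, LL22].
- Conditioning on a lucky Gaussian contraction follows [MSS16].
- The greedy covering argument is from [Riv87].

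**Organization.** Section 2 states three structural lemmas. Section 3 uses them to find directions, and Section 4 turns these directions into learners. The proofs are in the appendix.

## 2 Structural Results

The first lemma says that Gaussian behavior of the characteristic function along a line controls the low moments of $\mu$ in every window along that line. We write $T|_G$ for the restriction of a tensor to a subspace $G$.

**Lemma 2.1 (Comparison Along a Line).** *Let $\mu$ have mean zero, identity covariance, support in the ball of radius $R$, and characteristic function $\phi$. Let $e$ be a unit vector in a subspace $G$, and let $m\ge3$, $\Lambda\ge1$, $\zeta\le\Lambda^{-3}$. Suppose that for all $|\lambda|\le\Lambda$,*
$$\phi(\lambda e)\neq0\quad\text{and}\quad\big\|\nabla^l\log\phi(\lambda e)|_G\big\|_F\le\zeta\quad(3\le l\le m).\tag{1}$$
*Then for every unit $v\in G$, $b\in\mathbb R$ and $0\le l\le m$, the expectations of $\exp(-(e\cdot y-b)^2/2)\,(v\cdot y)^l$ under $\mu$ and under $\mathcal N(0,I)$ differ by at most $C_m(\Lambda^{m+3}\zeta+R^m\exp(-\Lambda^2/2))$.*

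*Moreover, if (1) holds on $[0,\lambda]$ for some $\lambda\le\Lambda$, then $|\phi(\lambda e)|\ge\exp(-\lambda^2/2-1)$.*

The other two lemmas concern log-concave distributions in the plane. The *Appell polynomials* of a random variable $Y$ are defined by
$$\frac{\exp(sy)}{\mathbf E\exp(sY)}=\sum_{l\ge0}A^Y_l(y)\frac{s^l}{l!}.$$

Suppose that a separating direction splits into two nearly independent parts, and that the two classes have the same low moments along the second part. Then the first part already separates them.

**Lemma 2.2 (Splitting).** *For $\alpha_0\in(0,1)$ there is $m=O(1/\alpha_0)$, and for all $\Gamma\ge2$, $\eta\in(0,1)$ there are $J,\tau>0$, with the following property. Let $(X,Y)$ be log-concave with $\mathbf EX^2,\mathbf EY^2\le2$ and $\mathrm{Var}(X+Y)\ge1/4$. Let $(X',Y')$ be arbitrary with $\mathbf EX'^2,\mathbf EY'^2\le\Gamma$. Suppose that:*

1. *For some $t$, $\Pr[X+Y<t-\tau]\le\tau$ and $\Pr[X'+Y'\le t+\tau]\ge\alpha_0-\tau$.*
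2. *$|\mathbf E[X^iA^Y_l(Y)]|\le\tau$ for $0\le i\le J$ and $1\le l\le m$.*
3. *$|\mathbf E A^Y_l(Y')|\le\tau$ for $1\le l\le m$.*

*Then some $s$ satisfies $\Pr[X\le s]\le\eta$ and $\Pr[X'\le s]\ge\alpha_0/2$.*

Next, a variable with a sharp edge cannot be correlated with another variable unless one of their higher mixed cumulants is noticeable.

**Lemma 2.3 (Edges).** *For all $M,\beta>0$ there are $\eta,J,\tau>0$ with the following property. Let $(X,Y)$ be log-concave with $\mathbf EX^2,\mathbf EY^2\le2$. If $\Pr[X<-M]\le\eta$ and $|\mathbf E[A^X_j(X)Y]|\le\tau$ for $2\le j\le J$, then $|\mathrm{Cov}(X,Y)|\le\beta$.*

The three lemmas are proved in Appendix B.

## 3 Relevant Direction Extraction with Arbitrary Negative Examples

### 3.1 Direction Extraction with Factorizable Positives

Put $N=d/(\gamma\epsilon)$. In polynomial time, we can either learn or find a direction of $V$ to any prescribed inverse-polynomial accuracy.

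**Theorem 3.1.** *In setting (F), suppose that $\mathrm{Cov}(\mu)\succeq N^{-5}I$, and let $\xi\in(0,1)$. In time $(N/\xi)^C$ one can compute a hypothesis $h$ and a list $\mathcal O$ of unit vectors such that, with probability at least $0.9$, either $h$ is $(c,O(\epsilon))$-good or some $w\in\mathcal O$ has $\|w_W\|\le\xi$.*

Discarding directions one at a time can make errors grow exponentially [VX11, DMRT25]. We avoid this by computing every tensor from the original $\mu$ and accumulating the tensors in a single positive semidefinite matrix. The proof is in Appendix C.

### 3.2 Direction Extraction with Log-Concave Positives

Here we do not try to recover $V$. We look for any halfspace that favors the negative examples.

**Theorem 3.2.** *There is $m=O(1/\alpha)$ for which the following holds. Let $\mu$ be full-dimensional and log-concave, let $\nu$ be uniform on a given multiset $A$, and let $\theta\in(0,1/4)$. Put $p_0=C^{-1}(d\log(d/\theta))^{-m}$. In time $C(d^m|A|/\theta)^{O(1)}$, and with probability at least $1-\theta$, one can output one of the following:*

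1. *A set $Q$, defined by one polynomial inequality of degree at most $m$, with $\nu(Q)\ge p_0$ and $\mu(Q)\le\theta$.*
2. *A halfspace $Q$ with $\nu(Q)\ge p_0$ and $\mu(Q)\le\nu(Q)^2/2$.*
3. *A correct declaration that $\nu(H)\ge1-\alpha$ for every closed halfspace $H$ with $\mu(H)=1$.*

The proof is in Appendix D.

## 4 Localization and Learning Intersections of Halfspaces

In setting (F), we slice along a direction of $V$ and project that direction out. This gives a factorizable instance whose relevant subspace has smaller dimension. A little Gaussian noise hides the error in the direction. After at most $k$ levels, Theorem 3.1 gives Theorem 1.2.

In setting (L), we restrict both classes to each halfspace returned by Theorem 3.2. The positive mass of the current cell stays below the square of its negative mass. Thus the positive mass becomes negligible while the cell still holds an inverse-polynomial fraction of the negatives. This produces a rule, and repeating gives Theorem 1.3. Both arguments are in Appendix E.

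## 5 Conclusion

Factorizability and log-concavity are needed only on the positive side of the target. In particular, for constant $k$, a hard instance cannot be obtained by pairing such positives with cleverly chosen negatives.

Whether the assumption on the positives can also be removed is still the central question. There are quantitative questions as well. Our recursion multiplies the exponent in Theorem 1.2 at each of its $k$ levels. The leading constant in Theorem 1.3 comes from compactness and is not explicit.

# Appendix

## A Preliminaries and Notations

**Conventions.** We use unit-cost real arithmetic, with the usual access to Gaussian variables, elementary functions and spectral decompositions. The value of $C$ may change between occurrences. By decreasing $\epsilon$, we may assume that $N$ exceeds any such constant.

For the recursion in setting (F), we allow $\|u_i\|\le1$. We also allow $V$ to be any subspace of dimension at most $k$ that contains the $u_i$ and along which $\mu$ factorizes. The *flattening* of a tensor is the matrix whose rows are indexed by its first index.

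**Validation.** Suppose that a list contains a $(c,\epsilon)$-good hypothesis. On fresh samples, keep the hypotheses whose false negative rate is at most $2\epsilon$, and return the one with the smallest false positive rate. The result is $(c,O(\epsilon))$-good. Hence constant success probability and error $O(\epsilon)$ suffice.

We may also use randomized hypotheses. If such a hypothesis is $(c,\epsilon^2)$-good, then by Markov's inequality a random fixing of its coins is $(c,4\epsilon)$-good with probability at least $\epsilon/4$. Validation finds such a fixing.

**Lemma A.1 (Covering).** *Let $T=\lceil\ln(1/\epsilon)/p\rceil$ and suppose $T\theta\le\epsilon$. Draw $n=\mathrm{poly}(T\ell(d+1)^m/\epsilon)$ negatives. Repeatedly take a $(p,\theta)$-rule for the remaining points, defined by at most $\ell$ polynomial inequalities of degree at most $m$, and delete the covered points. Stop when at most $\epsilon n$ remain. With probability $0.99$ over the sample, every decision list obtained in this way, with default label $+1$, is $(c,O(\epsilon))$-good.*

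*Proof.* At most $T$ rules are used, so $\mu(h=-1)\le T\theta$. Among the points deleted by positive rules, at least a fraction $1-k\alpha\ge1/(1+c)$ violate no constraint. So the empirical false positive rate is at most $1+c$ times the empirical value of $\mathrm{opt}$, plus $\epsilon$. These decision lists have VC dimension polynomial in $T\ell(d+1)^m$, and uniform convergence finishes the proof. ∎

Fix an absolute constant $c_0\ge1$ such that
$$c_0h^{-3}\ge\max\{2\exp(1/2-h/4),\ \exp(-h^2/100)\}\qquad\text{for all }h\ge1,$$
and put $\Gamma=1+4c_0$.

**Fact A.2.** *If $\mathbf EZ^2>\Gamma$, then for some $h\ge1$ and some choice of sign, $\Pr[\pm Z>h]>c_0h^{-3}$.*

Indeed, otherwise $\mathbf EZ^2\le1+\int_1^\infty2h\cdot2c_0h^{-3}\,dh=\Gamma$.

**Fact A.3 (Log-Concave Distributions).** *The constants below are absolute.*

1. *Log-concavity is preserved by affine maps, conditioning on convex sets, and weak limits* [BGVV14].
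2. *Let $X$ be real and log-concave with variance $\sigma^2$. If $\mathbf EX^2\le4$, then $\Pr[|X|>h]\le\exp(1-h/2)$. If $X\ge0$, then $\sigma=O(\mathbf EX)$. If $\sigma>0$, its density is at most $1/\sigma$ and at most $O(1/\sigma)\exp(-\Omega(|x-\mathbf EX|/\sigma))$* [LV07, BGVV14].
3. *Under a log-concave distribution, a polynomial $q$ of degree $m$ satisfies $\Pr\big[|q|>O(\log(2/\theta))^m\|q\|_2\big]\le\theta$* [CW01].
4. *A log-concave distribution on $\mathbb R^r$ with covariance at most $2I$ satisfies $\mathrm{Var}f\le O(\log 2r)\,\mathbf E\|\nabla f\|^2$* [Kla23].

**Fact A.4** [Tro15]. *For symmetric $r\times r$ matrices $B_i$ and independent standard Gaussians $g_i$, we have $\mathbf E\|\sum_ig_iB_i\|\le\sqrt{2\ln(2r)}\,\|\sum_iB_i^2\|^{1/2}$.*

## B Omitted Proofs from Section 2

### B.1 Proof of Lemma 2.1

Let $\psi(s)=\log\phi(s)+\|s\|^2/2$, using the continuous branch near the segment. This function vanishes at $0$ together with its first two derivatives. Its derivatives of orders $3,\dots,m$ along $G$ are bounded by (1).

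Integrating along the segment at most three times shows that all derivatives of $\psi$ along $G$ of orders $0,\dots,m$ are at most $\Lambda^3\zeta\le1$ at $\lambda e$. This gives the last assertion.

Let $\phi_0(s)=\exp(-\|s\|^2/2)$. Applying the product rule to $\phi=\phi_0\exp\psi$ gives
$$|\partial_v^l\phi(\lambda e)-\partial_v^l\phi_0(\lambda e)|\le C_m\Lambda^{m+3}\zeta\qquad(|\lambda|\le\Lambda).$$
For every $\lambda$, the left side is at most $C_mR^m$. Finally,
$$\mathbf E_\mu\big[\exp(-(e\cdot y-b)^2/2)(v\cdot y)^l\big]=\mathbf E_{\lambda\sim\mathcal N(0,1)}\big[\exp(-\mathrm i\lambda b)\,\mathrm i^{-l}\,\partial_v^l\phi(\lambda e)\big],$$
and the same identity holds for the Gaussian. Splitting at $|\lambda|=\Lambda$ proves the lemma. ∎

### B.2 Proof of Lemma 2.2

We first construct a one-sided polynomial.

**Claim B.1.** *Let $Y\ge y_0$ be log-concave and nonconstant, and let $n\ge1$. There is a polynomial $q\ge0$ of degree $2n+2$ with $q\ge1$ on $(-\infty,y_0]$ and $\mathbf Eq(Y)=O(1/n)$.*

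*Proof.* Normalize so that $y_0=0$ and $\mathbf EY=1$. By Fact A.3(2), $\sigma=O(1)$, and the density $f$ satisfies
$$(1-y)^2f(y)\le O(\sigma)\exp(-\Omega(|y-1|/\sigma))\le O(1)\exp(-b_0y)\qquad(y\ge0)$$
for an absolute constant $b_0>0$.

The Laguerre polynomials $L_i(y)=\sum_j\binom ij(-y)^j/j!$ are orthonormal for the weight $\exp(-y)$ on $[0,\infty)$, and they are at least $1$ for $y\le0$. Put $P(y)=\frac1{n+1}\sum_{i=0}^nL_i(b_0y)$. Then $\int_0^\infty P^2\exp(-b_0y)\,dy=1/(b_0(n+1))$, so $q=(1-y)^2P^2$ works. ∎

Choose $m=2n+2=O(1/\alpha_0)$ so that the bound in the claim is at most $\alpha_0/4$.

**Passing to a limit.** Suppose that the lemma fails along a sequence with $J\to\infty$ and $\tau\to0$. Condition 1 and the moment bounds keep $t$ bounded. Pass to a subsequence along which $t$ and both laws converge, and keep the same names for the limits.

The limit $(X,Y)$ is log-concave, and all its moments converge by the uniform tail bound. Therefore
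$$X+Y\ge t\ \text{ a.s.},\qquad\Pr[X'+Y'\le t]\ge\alpha_0,\qquad\mathbf E[X^iA_l^Y(Y)]=0$$
for all $i\ge0$ and $1\le l\le m$. Expanding in Appell polynomials, condition 3 and lower semicontinuity give
$$\mathbf Eq(Y')\le\mathbf Eq(Y)\quad\text{for every polynomial }q\ge0\text{ of degree at most }m.\tag{2}$$

It suffices to find $s$ with $\Pr[X\le s]<\eta$ and $\Pr[X'<s]>\alpha_0/2$. By weak convergence, these inequalities then hold far enough along the sequence, which is a contradiction.

**The case of constant $Y$.** If $Y=y$ almost surely, then (2) forces $Y'=y$. Hence $X\ge t-y$ and $\Pr[X'\le t-y]\ge\alpha_0$. Since $\mathrm{Var}X\ge1/4$, the variable $X$ has no atoms. Any $s$ slightly larger than $t-y$ works.

**The general case.** The signed measure $B\mapsto\mathbf E[\mathbf 1_B(X)A^Y_l(Y)]$ has exponential tails and vanishing moments, so it is zero. Thus conditioning on an event determined by $X$ does not change the first $m$ moments of $Y$.

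Let $x_0$ be the essential infimum of $X$. Since the conditional mean of $Y$ is constant, $x_0\ge t-\mathbf EY$, so $x_0$ is finite. The law of $Y$ given $X\le x_0+\delta$ is log-concave and supported on $[t-x_0-\delta,\infty)$. A subsequential limit as $\delta\to0$ is a log-concave law on $[t-x_0,\infty)$ with the same first $m$ moments as $Y$.

Apply Claim B.1 to this law. Together with (2), it gives $\Pr[Y'\le t-x_0]\le\alpha_0/4$. Hence $\Pr[X'<x_0]\ge3\alpha_0/4$, and any $s$ slightly smaller than $x_0$ works. ∎

### B.3 Proof of Lemma 2.3

If the lemma fails, the same compactness argument gives a log-concave $(X,Y)$ with $X\ge-M$, with $\kappa:=\mathrm{Cov}(X,Y)\neq0$, and with $\mathbf E[A_j^X(X)Y]=0$ for all $j\ge2$. The generating function then gives
$$\mathbf E[Y\exp(sX)]=(\mathbf EY+\kappa s)\,\mathbf E\exp(sX)$$
near $s=0$. Since $X$ is bounded below, this identity extends analytically to all $s\le0$.

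Let $x_0$ be the essential infimum of $X$, and let $Z(s)=\mathbf E\exp(s(X-x_0))$. For every $\delta>0$ and $s\le0$, we have $Z(s)\ge\Pr[X\le x_0+\delta]\exp(-|s|\delta)$. Hence $\ln(1/Z(s))=o(|s|)$ as $s\to-\infty$.

The law tilted by $\exp(sX)$ has density at most $1/Z(s)$ with respect to the original law. Writing $\mathbf E_s$ for its expectation, Jensen's inequality gives
$$|\mathbf EY+\kappa s|\le\mathbf E_s|Y|\le4\ln\frac{\mathbf E\exp(|Y|/4)}{Z(s)}=o(|s|).$$
This contradicts $\kappa\ne0$. ∎

## C Proof of Theorem 3.1

Let $\Sigma=\mathrm{Cov}(\mu)$, and work in the coordinates $y=\Sigma^{-1/2}(x-\mathbf E_\mu x)$. The matrix $\Sigma$ is block diagonal and $\Sigma\preceq I$. So $\mu$ still factorizes along $V\oplus W$, and each $a_i$ still has a normal of length at most $1$ in $V$. All points have norm at most $2N^{5/2}\le R-1$, where $R=N^3$.

Let $\phi$ be the characteristic function of $\mu$ in these coordinates. The algorithm can compute the coordinates to any inverse-polynomial accuracy. It can likewise estimate the derivatives of $\phi$ of bounded order at any point of polynomial norm, since these are expectations of functions whose size and Lipschitz constant are polynomial.

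We use fresh positive samples for each estimate. We condition on all estimates being accurate, and on the computed coordinates being within $\gamma/4$ of the exact ones. This fails with probability at most $0.01$.

### C.1 Localizing the Negative Examples

Put $L=60\ln N$.

**Lemma C.1.** *Let $A$ be a nonempty multiset in the ball of radius $R$ of a subspace $G$. In polynomial time one can find $s\in G$ and an intersection $Q$ of at most $2L+1$ halfspaces, containing at least an $N^{-11}$ fraction of $A$, such that one of the following holds:*

- *(a) $s\neq0$, and $s\cdot y/\|s\|\ge\sqrt{2L}$ throughout $Q$.*
- *(b) $\|s\|^2\le8L$, and for every unit $z\in G$ the average of $(z\cdot(y-s))^2$ over $A\cap Q$ is at most $\Gamma$.*

*Proof.* Start with $Q=G$, $s=0$ and $\ell=0$. We maintain two invariants:

- $s\cdot y-\|s\|^2/2\ge\ell$ on $Q$;
- $Q$ contains at least an $\exp(-\ell/50)$ fraction of $A$.

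If $\ell\ge L$ or $\|s\|^2\ge8L$, stop. Then (a) holds, because $s\cdot y/\|s\|\ge\ell/\|s\|+\|s\|/2\ge\sqrt{2L}$ on $Q$. If (b) holds, stop as well.

Otherwise, a top eigenvector and Fact A.2 give a unit $z\in G$ and $1\le h\le2R$ such that $z\cdot(y-s)>h$ on more than a $c_0h^{-3}$ fraction of $A\cap Q$. Intersect $Q$ with this halfspace, and update
$$s\leftarrow s+hz,\qquad\ell\leftarrow\ell+h^2/2.$$
The function $s\cdot y-\|s\|^2/2$ increases by $h\,z\cdot(y-s_{\rm old})-h^2/2\ge h^2/2$. Also $c_0h^{-3}\ge\exp(-h^2/100)$. So both invariants persist.

Each step adds at least $1/2$ to $\ell$, and $\ell<L$ before the last step. Thus there are at most $2L+1$ steps, and the final fraction is at least $\exp(-L/50)(2R)^{-3}\ge N^{-11}$. ∎

### C.2 The Algorithm

**Parameters.** Let $M=\sqrt{2\Gamma/\alpha}$, $n=\lceil(M+1)^2\rceil$ and $m=2n+3$. Choose $\Lambda=C\sqrt{\ln N}$ and then $\zeta=N^{-C}$ so that the error in Lemma 2.1 is at most $\exp(-10L)$. Put
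$$\kappa=\exp(-\Lambda^2/2-2),\qquad\tau=\frac{\zeta^2}{32d},\qquad\tau'=\frac{\gamma\sqrt\tau}{16RN}.$$
We have $\|\nabla^l\phi\|_F\le R^l$. So wherever $|\phi|\ge\kappa$, the derivatives of $\log\phi$ of orders $1,\dots,m+1$ have Frobenius norm at most $B=C(R/\kappa)^{m+1}$. All these parameters lie between $N^{-C}$ and $N^C$.

**The line test.** Given $G$ and a unit vector $e\in G$, move $\lambda$ from $0$ to $\Lambda$ in steps of length $\min\{\kappa,\zeta/(4B)\}$. At each step, estimate $\nabla^l\log\phi(\lambda e)$ for $3\le l\le m$, to Frobenius error $\tau'\le\zeta/4$. If some estimate has norm greater than $\zeta/2$ when restricted to $G$, the test *fails* and stops.

Suppose that (1) holds up to the current grid point. By the last assertion of Lemma 2.1, and because $\phi$ is $1$-Lipschitz, we have $|\phi|\ge\kappa$ up to the next grid point. So the estimates need only polynomially many samples. If the test does not fail at this point, then (1) extends to the next one.

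By induction and conjugate symmetry, a test that passes establishes (1) on $[-\Lambda,\Lambda]$.

> **Algorithm 2: Finding a rule with factorizable positives**
>
> The matrix $H$ starts at $0$ and is kept between calls.
> 1. Let $G$ be the span of the eigenvectors of $H$ with eigenvalue at most $\tau$. If $G=\{0\}$, return the whole space with label $+1$.
> 2. Apply Lemma C.1 to the projections onto $G$ of the remaining negatives, obtaining $s$ and $Q$.
> 3. Run the line test with $e=s/\|s\|$, or with any unit $e\in G$ if $s=0$.
> 4. If the test passes, return the preimage of $Q$, with label $-1$ in case (a) and $+1$ in case (b).
> 5. If it fails, let $\widehat T$ be the real or imaginary part of the offending estimate, chosen so that $\|\widehat T|_G\|_F>\zeta/4$. *Record* $\widehat T$. Add $FF^\top$ to $H$, where $F$ is the flattening of $\widehat T$, and return to Step 1.

The hypothesis $h$ is built from these rules as in Lemma A.1.

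**There are few records.** In Step 5, some unit $z\in G$ satisfies
$$\|F^\top z\|^2\ge\frac{\zeta^2}{16d}=2\tau\ge z^\top(\tau I+H)z.$$
So each record at least doubles $\det(\tau I+H)$. After $j$ records, $2^j\le(1+j(B+1)^2/\tau)^d$. Hence $j\le Cd\ln N\le N^2$, and the algorithm runs in polynomial time.

Near any point where $\phi\ne0$, factorizability gives $\log\phi(s)=\log\phi_V(s_V)+\log\phi_W(s_W)$, up to a constant. Thus the exact tensor $T$ behind each record splits as $T_V+T_W$, with $T_V\in V^{\otimes l}$ and $T_W\in W^{\otimes l}$. There are two cases.

### C.3 If Every Record Has $\|T_V\|_F\le\tau'$, the Hypothesis Is Good

For a unit vector $u\in V$, we have $u^\top Hu\le N^2(2\tau')^2$. Therefore, at all times,
$$\mathrm{dist}(u,G)\le\frac{2N\tau'}{\sqrt\tau}=\frac\gamma{8R}.\tag{3}$$
In particular, $G=\{0\}$ is possible only if $V=\{0\}$, and then no point violates a constraint. We now check the rules returned in Step 4.

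Let $\omega_b(y)=\exp(-(e\cdot y-b)^2/2)$. Its standard Gaussian expectation is $2^{-1/2}\exp(-b^2/4)$. Weighting $\mathcal N(0,I)$ by $\omega_b$ and normalizing gives $\mathcal N(be/2,\ I-ee^\top/2)$.

**Case (a).** In exact coordinates, the rule lies in $\{e\cdot y\ge b_1\}$, where $b_1=\sqrt{2L}-1$. On the ball of radius $R$, the indicator of this set is at most $2\sum_{j=0}^{\lfloor R\rfloor}\omega_{b_1+j}$. Since $b_1^2/4\ge L/3$, Lemma 2.1 bounds its $\mu$-mass by
$$2(R+1)\big(\exp(-L/3)+\exp(-10L)\big)\le N^{-16}.$$

**Case (b).** Suppose that more than an $\alpha$ fraction of the covered negatives violate constraint $i$. Let $u$ be the normal of $a_i$.

A positive point $y$ and a violating point $y'$ satisfy $u\cdot(y-y')\ge\gamma$. By (3), $u_G\cdot(y-y')\ge\gamma/2$, even with the computed coordinates of $y'$. So $v=u_G/\|u_G\|$ is defined, and $v\cdot y>v\cdot y'$.

By Chebyshev's inequality and (b), some violating $y'$ has $v\cdot(y'-s)\ge-\sqrt{\Gamma/\alpha}$. Consequently
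$$Y:=\frac{v\cdot(y-s)}{\sqrt{1-(v\cdot e)^2/2}}\ \ge\ -M\qquad\mu\text{-almost surely}.$$

Let $h_j$ be the orthonormal Hermite polynomials, and put
$$q(t)=(t+M)\big(h_n(t)-h_{n+1}(t)\big)^2.$$
This polynomial has degree $m$ and is nonnegative for $t\ge-M$. By the three-term recurrence, its standard Gaussian expectation is $2(M-\sqrt{n+1})\le-2$.

Take $b=2\|s\|$. Under the Gaussian weighted by $\omega_b$, the variable $Y$ is standard normal. Hence
$$\mathbf E_{\mathcal N(0,I)}[\omega_b\,q(Y)]\le-\exp(-\|s\|^2)\le-\exp(-8L),\qquad\mathbf E_\mu[\omega_b\,q(Y)]\ge0.$$
Expanding $q(Y)$ in powers of $v\cdot y$, Lemma 2.1 bounds the difference of these expectations by $CL^m\exp(-10L)$. This is a contradiction.

Thus all rules are valid $(N^{-11},N^{-16})$-rules. By Lemma A.1, $h$ is $(c,O(\epsilon))$-good.

### C.4 If Some Record Has $\|T_V\|_F>\tau'$, We Find a Direction

For every record, re-estimate its tensor $T$, of order $l\ge3$, to a higher accuracy specified below. Draw a tensor $Z$ of order $l-2$ with independent standard Gaussian entries. Add to $\mathcal O$ an eigenbasis of the symmetric estimate $\widehat P$ of $P=T(Z,\cdot,\cdot)$.

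Consider a record with $\|T_V\|_F>\tau'$. We have $P=P_V\oplus P_W$. The two blocks are independent, because they depend on the components $Z_V$ and $Z_W$ of $Z$ in $V^{\otimes(l-2)}$ and $W^{\otimes(l-2)}$.

In an orthonormal basis of $V$, some entry of $P_V$ is Gaussian with standard deviation at least $\tau'/k$. Also $Z_V$ has bounded dimension. So with probability $0.98$, the matrix $P_V/\|Z_V\|$ has an eigenvalue $\lambda_0$ with $|\lambda_0|\ge\tau'/C$.

Condition on $Z_V/\|Z_V\|$ and on $P_W$. The norm $\|Z_V\|$ has a chi distribution, whose density is at most $1$. Thus with probability $0.99$, the eigenvalue $\lambda=\lambda_0\|Z_V\|$ of $P$ is at distance at least $\Delta=\tau'/(Cd)$ from every eigenvalue of $P_W$.

Using $(N/\xi)^C$ samples, we ensure $\|\widehat P-P\|\le\xi\Delta/2$ with probability $0.99$. Some computed unit eigenvector $w$ of $\widehat P$ then has eigenvalue within $\xi\Delta/2$ of $\lambda$. It satisfies
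$$\Delta\|w_W\|\le\|(P-\lambda I)w\|\le\xi\Delta.$$
The failure probabilities sum to less than $0.1$, which proves Theorem 3.1. ∎

## D Proof of Theorem 3.2

**Parameters.** Put $M=2\sqrt{\Gamma/\alpha}$. Choose $\beta_0>0$ such that
$$\Gamma\beta_0\le\alpha/8\qquad\text{and}\qquad3\sqrt{\beta_0}+2\beta_0\le\alpha^2/2000,$$
and let $\beta=\beta_0^2/8$. Lemma 2.3, applied with $M$ and $\beta$, gives $\eta,J_2,\tau_2$. We may assume $\eta\le\alpha^2/2000$. Lemma 2.2, applied with $\alpha_0=\alpha/2$, $\Gamma$ and $\eta$, gives $m,J_1,\tau_1$. We may assume $m\ge4$ and $\tau_1\le1$. In this section, "polylog" means at most $C\log^C(d/\theta)$.

By empirical whitening, we may assume that $\|\mathbf E_\mu x\|\le\beta$ and $\|\mathrm{Cov}(\mu)-I\|\le\beta$.

**Appell tensors.** Define $A_l(x)$ by
$$\frac{\exp(s\cdot x)}{\mathbf E_\mu\exp(s\cdot x)}=\sum_{l\ge0}\frac{\langle A_l(x),s^{\otimes l}\rangle}{l!}.$$
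Then $\langle A_l(x),v^{\otimes l}\rangle=A_l^{Y}(v\cdot x)$, where $Y=v\cdot x$ under $\mu$.

For $l\ge1$ and a symmetric tensor $B$, we have $\mathbf E_\mu A_l=0$ and $\partial_i\langle B,A_l\rangle=l\langle B(e_i,\cdot),A_{l-1}\rangle$. Induction using Fact A.3(4) gives
$$\mathbf E_\mu\langle B,A_l\rangle^2\le(l!)^2\,O(\log2d)^l\,\|B\|_F^2.\tag{4}$$
For a marginal on an $r$-dimensional subspace, the same bound holds with $r$ in place of $d$.

Each tensor used below has at most $d^m\cdot\text{polylog}$ entries. Each entry, and each coefficient of $A_l$, is a fixed polynomial in bounded moments of $\mu$. So $C(d^m/\theta)^{O(1)}$ fresh samples give all the stated accuracies with total failure probability at most $\theta/2$, by Chebyshev's inequality.

### D.1 Three Immediate Cases

Let $R=Cd\log(d/\theta)$, so that $\mu(\|x\|>R)\le\theta$.

**Large norms.** If $\nu(\|x\|>R)\ge\alpha/4$, output this set as outcome 1. Otherwise let $\nu'$ be $\nu$ conditioned on $\|x\|\le R$. Since $\nu\ge\frac34\nu'$, any halfspace with
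$$\nu'(Q)\ge2p_0\qquad\text{and}\qquad\mu(Q)\le\nu'(Q)^2/4\tag{5}$$
gives outcome 2.

**A large second moment.** Suppose $\mathbf E_{\nu'}(z\cdot x)^2>\Gamma$ for some unit $z$. Fact A.2 gives $1\le h\le R$ and $Q=\{\pm z\cdot x>h\}$ with $\nu'(Q)>c_0h^{-3}$. Since $\mu(Q)\le\exp(1-h/2)$, the choice of $c_0$ gives (5).

**A large Appell moment.** For $l\le m$, estimate $A_l$ by $\widehat A_l$, with error at most $\tau_1/2$ both on the ball of radius $R$ and in $L^2(\mu)$. By (4) and Fact A.3(3), there is $2\le\rho\le\text{polylog}$ such that $\mu(\langle B,\widehat A_l\rangle>\rho/2)\le\theta$ whenever $\|B\|_F=1$.

Suppose $\|\mathbf E_{\nu'}\widehat A_l\|_F>\rho$ for some $1\le l\le m$. Let $B$ be this tensor, normalized. The polynomial $q=\langle B,\widehat A_l\rangle$ has $\nu'$-mean greater than $\rho$ and is at most $CR^m$ on the ball. So $\{q>\rho/2\}$ gives outcome 1.

From now on, assume that none of these cases occurs. Suppose that some halfspace $\{u\cdot x\ge t\}$, with $\|u\|=1$, has full $\mu$-measure and $\nu$-measure less than $1-\alpha$. Then $\nu'(u\cdot x<t)\ge\alpha/2$. We show that the search below finds a halfspace satisfying (5). If the search finds none, the algorithm outputs outcome 3.

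### D.2 Reduction to Polylogarithmic Dimension

For a tensor estimated to Frobenius error $\tau_1/2$, define its *top space* to be the span of the left singular vectors of the estimated flattening whose singular value is at least $\tau_1/2$. A tensor of polylog norm has a top space of polylog dimension. Contracting the first index of the exact tensor with a unit vector orthogonal to its top space leaves norm at most $\tau_1$.

Let $E_0$ be the sum of the top spaces of $\mathbf E_{\nu'}A_l$, for $1\le l\le m$. Given $E_j$, let $E_{j+1}$ be the sum of $E_j$ and the top spaces of
$$\mathbf E_\mu\big[A_l(x)\otimes x_{E_j}^{\otimes i}\big],\qquad1\le l\le m,\quad0\le i\le J_1.$$
By (4) and Cauchy–Schwarz, these tensors have squared norm at most $(1+\dim E_j)^{J_1}\cdot\text{polylog}$. Run $\lceil\Gamma/\tau_1^4\rceil$ rounds and call the result $E$. The number of rounds is constant, so $r=\dim E$ is polylog.

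The vectors $u_{E_{j+1}}-u_{E_j}$ are orthogonal, so one of them has squared norm at most $\tau_1^4/\Gamma$. Call it $u_3$, and write $u=u_1+u_2+u_3$ with $u_1\in E_j$ and $u_2\perp E_{j+1}$. Under both $\mu$ and $\nu'$, we have $\Pr[|u_3\cdot x|>\tau_1]\le\tau_1$.

Apply Lemma 2.2 to the laws of $(u_1\cdot x,u_2\cdot x)$ under $\mu$ and $\nu'$. The moment bounds follow from whitening, Section D.1 and $\|u_3\|^2\le1/5$. Condition 1 follows from the bound on $u_3\cdot x$. Condition 2 holds because $u_2\perp E_{j+1}$, and condition 3 holds because $u_2\perp E_0$.

The conclusion of the lemma forces $u_1\ne0$. So the unit vector $w=u_1/\|u_1\|\in E$ and some threshold $s$ satisfy
$$\mu(w\cdot x\le s)\le\eta,\qquad\nu'(w\cdot x\le s)\ge\alpha/4.\tag{6}$$
Chebyshev's inequality for $\nu'$ gives $s\ge-M$. In particular, $\mu(w\cdot x<-M)\le\eta$.

### D.3 Listing the Edge Directions

We now work with the marginal of $\mu$ on $E$. For $2\le j\le J_2$, the tensor $T_j=\mathbf E[A_j(x)\otimes x]$ is its cumulant tensor of order $j+1$, and is symmetric. Let $\widehat T_j$ be a symmetric estimate with error at most $\tau_2/4$. By (4) in dimension $r$,
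$$\|\widehat T_j(v,\cdot)\|_F\le\sigma:=C\log^C(2r)\qquad\text{for every unit }v.$$

Draw independent standard Gaussian tensors $Z_j$ of order $j-1$, and let $P_j=\widehat T_j(Z_j,\cdot,\cdot)$. Let $S$ be spanned by the top $n=\lceil16\sigma^2/\tau_2^2\rceil$ singular vectors of each $P_j$, or by all of them if $n\ge r$. Add a $(\beta_0/2)$-net of the unit ball of $S$ to a list.

To analyze this step, separate the component of $Z_j$ along $w^{\otimes(j-1)}$:
$$P_j=g_jB_j+P_j',\qquad B_j=\widehat T_j(w^{\otimes(j-1)},\cdot,\cdot).$$
Here $g_j$ is standard normal and independent of $P_j'$, and $\|B_j\|_F\le\sigma$. By Jensen's inequality and Fact A.4,
$$\mathbf E\|P'_j\|\le\mathbf E\|P_j\|\le\sigma\sqrt{2\ln(2r)}.$$
Hence, with probability at least $\exp(-C\log^C(2r))$, we have $g_j>0$ and $\|P_j'\|\le g_j\tau_2/4$ for all $j$.

On this event, the $(n+1)$-st singular value of $P_j/g_j$ is at most $\sigma/\sqrt n+\tau_2/4\le\tau_2/2$. Thus $v=w-w_S$ satisfies $\|B_jv\|\le3\tau_2/4$, and so $|T_j(w^{\otimes j},v)|\le\tau_2$ for all $j$.

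Apply Lemma 2.3 to $X=w\cdot x$ and $Y=v\cdot x$. It gives
$$\|v\|^2-\beta\le\mathrm{Cov}(X,Y)\le\beta.$$
Therefore $\|v\|\le\beta_0/2$, and the list contains a vector $z$ with $\|z-w\|\le\beta_0$.

Repeat this step until its failure probability is at most $\theta/2$. Since $r$ is polylog, the list has size at most $\exp(C\log^C(2r))\log(1/\theta)\le Cd/\theta$.

### D.4 Testing the Candidates

For the vector $z$ above, combine (6), Chebyshev's inequality and the density bound of Fact A.3(2):
$$\nu'(z\cdot x\le s+\sqrt{\beta_0})\ge\frac\alpha4-\Gamma\beta_0\ge\frac\alpha8,$$
$$\mu(z\cdot x\le s+\sqrt{\beta_0})\le\eta+3\sqrt{\beta_0}+2\beta_0\le\frac{\alpha^2}{1000}.$$

For each nonzero $z$ in the list, take the smallest halfspace $\{z\cdot x\le s'\}$ whose $\nu'$-mass is at least $\alpha/8$. Estimate its $\mu$-mass to within $\alpha^2/1000$, and accept it if the estimate is at most $2\alpha^2/1000$.

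Some candidate is accepted. Every accepted candidate satisfies (5), because $3\alpha^2/1000\le(\alpha/8)^2/4$. This proves Theorem 3.2. ∎

## E Proofs of the Main Theorems

### E.1 Proof of Theorem 1.2

Call two distributions *$\xi$-close* if they have a coupling in which the two points are within distance $\xi$, except with probability $\xi$. We prove the following statement by induction on $j\le k$.

> There are an algorithm $\mathcal A_j$ and a constant $C_j$ with this property. Let $(\mu,\nu)$ be an instance with $\dim V\le j$, and let $\tilde\mu,\tilde\nu$ be $N^{-C_j}$-close to $\mu,\nu$. Given samples from $\tilde\mu$ and $\tilde\nu$, the algorithm runs in time $N^{C_j}$. With probability at least $2/3$, its output satisfies $\tilde\mu(h=-1)\le\epsilon$ and $\tilde\nu(h=+1)\le(1+c)\,\mathrm{opt}+\epsilon$.

For $j=0$, every $a_i$ is a nonnegative constant. So $\mathrm{opt}=1$, and the constant hypothesis $+1$ works.

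**Slicing.** Let $j\ge1$. First suppose that the samples are exact and that $\mathrm{Cov}(\mu)\succeq N^{-5}I$. Run Theorem 3.1 with $\xi=N^{-C}$, for a sufficiently large $C$.

For each $w\in\mathcal O$, partition the values of $w\cdot x$ into intervals of length $\gamma/4$, with a uniformly random offset. This gives $O(1/\gamma)$ slices. Estimate their masses to within $\epsilon\gamma/2$, and treat each slice as follows.

- If its estimated $\mu$-mass is below $\epsilon\gamma$, label it $-1$.
- Otherwise, if its estimated $\nu$-mass is below $\epsilon\gamma$, label it $+1$.
- Otherwise, condition both classes on the slice, project onto $w^\perp$, and run $\mathcal A_{j-1}$ with margin $\gamma/2$. Amplify so that all slices succeed together with probability $0.99$.

Select among these hypotheses, and the one from Theorem 3.1, by validation.

If the hypothesis from Theorem 3.1 is good, we are done. Otherwise some $w\in\mathcal O$ is within $2\xi$ of a unit vector $w^*\in V$. Consider the ideal procedure that slices and projects along $w^*$.

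In each ideal slice, the projected positives factorize along $V'=V\cap(w^*)^\perp$, which has dimension at most $j-1$. For a slice with center $b$, define
$$a_i'(x')=(u_i)_{V'}\cdot x'+t_i+(u_i\cdot w^*)b+\gamma/8.$$
If $x'$ is the projection of a point $x$ in the slice, then $a_i(x)\le a_i'(x')\le a_i(x)+\gamma/4$. So each ideal slice is a valid instance with margin $\gamma/2$, and every violating point remains violating. The values of $\mathrm{opt}$ in the slices, weighted by $\nu$-mass, therefore sum to at most $\mathrm{opt}$.

Over the random offset, a fixed point lands in different slices for $w$ and $w^*$ with probability at most $8\xi/\gamma$. By Markov's inequality, with probability $0.98$ such points have mass $O(\xi/\gamma)$ under both classes. The two projections of any point differ by at most $4\xi$.

So each input to $\mathcal A_{j-1}$ is $O(\xi/(\epsilon\gamma^2))$-close to its ideal version, and the induction hypothesis applies. The slices with constant labels add $O(\epsilon)$ to each error. Hence the hypothesis for $w$ is $(c,O(\epsilon))$-good.

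**Smoothing.** For the general case, replace each training or test point $x$ by $(x+\sigma g)/2$, where $\sigma=N^{-2}$ and $g$ is a fresh standard Gaussian vector. Then run the algorithm above with margin $\gamma/4$.

For the analysis, take $x$ from the exact instance and condition the noise on $\|\sigma g_V\|,\|\sigma g_W\|\le\gamma/8$. The resulting points lie in the unit ball. The positives factorize and have covariance at least $(\sigma^2/8)I\succeq(4N)^{-5}I$.

The functions $u_i\cdot x+(t_i+\gamma/8)/2$ are nonnegative on the new positives. They are at most $-\gamma/4$ on the images of points that violated constraint $i$. So this is an instance of the kind already treated, and its $\mathrm{opt}$ is no larger than before.

The conditioning changes each sample by $N^{-\omega(1)}$ in total variation. Replacing the exact distribution by an $N^{-C_j}$-close one changes each noisy sample by $O(N^{-C_j}/\sigma)$ in total variation. The number of samples is a power of $N$ that does not depend on $C_j$, so both effects are negligible for large $C_j$.

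Rescaling $\epsilon$ completes the induction. The algorithm $\mathcal A_k$, together with the validation of Appendix A, proves Theorem 1.2. ∎

### E.2 Proof of Theorem 1.3

Almost surely, $d+1$ positive examples span the affine hull of the support of $\mu$. We label points outside this hull negative and work inside it. If the hull is a single point, we label that point positive. So we may assume that $\mu$ is full-dimensional.

Let $m$ and $p_0$ be as in Theorem 3.2, and put
$$\theta=\frac{(\epsilon/d^m)^8}{C},\qquad p=\sqrt\theta\,p_0,\qquad T=\left\lceil\frac{\ln(1/\epsilon)}p\right\rceil.$$
If the constant in $\theta$ is large enough, then $T\theta\log_2(4/\theta)\le\epsilon/100$.

We construct a $(p,4\theta)$-rule for any multiset $A$. Let $\nu_A$ be uniform on $A$. Start with $Q=\mathbb R^d$ and repeat the following.

1. Use fresh positives to decide, with failure probability at most $\theta$, either that $\mu(Q)\le4\theta$ or that $\mu(Q)\ge\theta$. In the first case, return $Q$ with label $-1$.
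2. Otherwise apply Theorem 3.2 to $A\cap Q$ and to $\mu$ conditioned on $Q$. This distribution is log-concave, and rejection sampling costs an expected factor of at most $1/\theta$.
3. In outcome 1, return the intersection of $Q$ with the output set, with label $-1$. In outcome 3, return $Q$ with label $+1$. In outcome 2, intersect $Q$ with the output halfspace and continue.

After $i$ cuts, $\mu(Q)\le2^{-i}\nu_A(Q)^2$. Whenever Step 2 is reached, we therefore have
$$i\le\log_2(1/\theta)\qquad\text{and}\qquad\nu_A(Q)\ge\sqrt\theta.$$
The returned region loses at most one further factor of $p_0$, so it contains at least a $p$ fraction of $A$. Its label is valid by Step 1 and Theorem 3.2.

Over $T$ rules, the total failure probability is at most $2T\theta\log_2(4/\theta)\le0.02$. Lemma A.1 then gives a $(c,O(\epsilon))$-good hypothesis. The running time is
$$C(d^m/\theta)^{O(1)}=C\,d^{O(k/c)}\epsilon^{-O(1)}.$$
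Validation and rescaling $\epsilon$ complete the proof. ∎
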